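# A Nonparametric Prior Picks a Side: Endpoint Limits for Bayesian Pass@k Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

With b attempts per task, pass@k for k > b is identified only up to an interval. A natural response is to give task difficulty a prior with full support and let the posterior express the ambiguity. We ask where in the identified interval such a posterior goes. We let the number of tasks tend to infinity, and then let b and k/b grow. For a class of base measures that includes every Beta law, the Dirichlet process posterior collapses onto the most optimistic endpoint. Adding any prior mass for impossible tasks makes it collapse onto the most pessimistic endpoint. Neither conclusion depends on whether impossible tasks exist. For regular populations and $k=O(b^2)$, both credible intervals have limiting coverage zero. A Dirichlet process with a specific Cauchy base measure on the log-odds behaves differently. In the same regime it gives probability one half to each endpoint, so its equal-tailed credible intervals recover the identified interval.

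## 1 Introduction

Forecasts of pass@k are often made from far fewer than k attempts per task. If a task succeeds with probability $p$, and $F$ is the law of $p$ across tasks, the target is

$$\theta_k(F)=1-\int(1-p)^k\,dF(p).$$

Dewasurendra (2026) and Singh and Singh (2026) show that counts from b attempts confine this target only to an interval $[L_k,U_k]$. The first paper locates the worst-case transition at $k\asymp b^2$. It also finds that taskwise Beta posteriors have zero coverage in seven settings outside their model.

That failure can be blamed on misspecification. We therefore ask what happens when the prior rules nothing out. The standard choice for binomial mixtures is a Dirichlet process on $F$ (Berry and Christensen, 1979; Liu, 1996). Its posterior learns the count law, so it eventually lives on the identified interval. We study its position there,

$$\Lambda=\frac{U_k-\theta_k(F)}{U_k-L_k}. \tag{1}$$

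Position 0 is the most optimistic forecast compatible with the count law, and position 1 is the most pessimistic. One might expect a posterior spread between the two. In the regime $b\ll k=O(b^2)$, we find the following limits.

| Base measure | Limit of $\Lambda$ | Limiting coverage |
|---|---|---|
| Beta | $0$ | 0 |
| Beta plus an atom at $p=0$ | $1$ | 0 |
| Logit-Cauchy, scale $\pi$, concentration 1 | Bernoulli$(1/2)$ | 1 |

The paper makes three contributions.

- We express the position (1) exactly as an occupation probability of a random walk. The count law fixes the walk's first b sites, and the prior supplies the rest.
- We prove endpoint collapse whenever $k/b\to\infty$. It holds for every concentration parameter and every true population whose absolutely continuous part has an almost everywhere positive density.
- We exhibit one prior, independent of b and k, whose credible intervals asymptotically match the identified interval for regular populations.

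Full support is thus no guarantee that a posterior reports identification uncertainty.

## 2 Model and Posterior Position

**Observation model.** We observe $M$ independent counts $S_i\sim\mathrm{Binomial}(b,p_i)$, where the $p_i$ are iid from a true population $F_b$ with infinite support. The truth may depend on b. Throughout, $k>b$, and $[L_k,U_k]$ is the range of $\theta_k$ over populations with the same count law as $F_b$.

**Priors.** Write $\mathrm{DP}(\nu)$ for the Dirichlet process with finite parameter measure $\nu$. Fix $\kappa>0$ and a probability law $H$ with density

$$p^{a-1}(1-p)^{a'-1}e^{\chi(p)},$$

where $a,a'>0$ and $\chi$ has bounded variation on $[0,1]$. Beta laws correspond to constant $\chi$. We consider

$$\Pi_z=\mathrm{DP}(z\delta_0+\kappa H),\qquad z\ge0,$$

and $\Pi_*=\mathrm{DP}(H_*)$, where $H_*$ has the probability density

$$\frac{1}{p(1-p)\left[\pi^2+\log^2\frac{p}{1-p}\right]}.$$

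All these priors have full weak support.

**Canonical moments.** Put $x=1-p$ and $m_j=\int x^j\,dF$. Given $m_1,\dots,m_{j-1}$, the moment $m_j$ ranges over an interval. Its relative position $\omega_j$ in that interval is the $j$th canonical moment. Write $\bar\omega_j=1-\omega_j$ and $\omega_0=0$. We use the following facts from Dette and Studden (1997).

Populations with infinite support correspond to sequences in $(0,1)^{\mathbb N}$. Finitely supported populations correspond to sequences stopped at a 0 or a 1. Let $X$ be the walk on $\{0,1,\dots\}$ that moves from $j$ to $j-1$ with probability $\omega_j$, and otherwise to $j+1$. Then

$$1-\theta_k(F)=m_k=\Pr\nolimits_0(X_{2k}=0). \tag{2}$$

The count law is equivalent to the *head* $(\omega_1,\dots,\omega_b)$. We call $(\omega_{b+1},\omega_{b+2},\dots)$ the *tail*, and write $F^{(b)}$ for the population with these canonical moments.

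**Limit posteriors.** Fix b. A *limit posterior* is any weak limit point, as $M\to\infty$, of the posterior law of $(\omega_j)$ on the compact space $[0,1]^{\mathbb N}$. The true count probabilities are positive and the prior has full support. Hence the posterior for the count law is almost surely consistent (Schwartz, 1965). We work on this event, on which every limit posterior fixes the head at its true value.

### 2.1 Position as an occupation probability

**Proposition 1 (Exact position).** *Fix a head in $(0,1)^b$. There is a random time $T\in\{0,\dots,k-b-1\}$, whose law depends only on the head and on k, such that for every tail*

$$\Lambda=\mathbb E\,\ell_T,\qquad \ell_t=\Pr\nolimits_{b+1}(X_{2t+1}\le b).$$

*The sequence $\Pr(T\ge j)$ is log-concave, and*

$$\Pr(T<j)\le \frac{jb}{k-1}. \tag{3}$$

Start the walk one step beyond the sites that the data reveal. The position is the probability of finding it back among those sites at a random time. When $k\gg b$, that time is large. A tail that lets the walk escape then gives position near 0. A tail that returns it quickly gives position near 1.

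### 2.2 What the prior supplies

Define $Z(F)=\int p^{-1}dF$ and $w(F)=F\{p=0\}$. By (2), the walk is transient exactly when $Z(F)<\infty$, and positive recurrent exactly when $w(F)>0$.

**Proposition 2 (Uniform control of the tail).** *For each $z\ge0$ there is a finite measure $\mathcal N_z$ such that, for every b, every M and every data set, the posterior law of $F^{(b)}$ under $\Pi_z$ is at most $\mathcal N_z$. The measure $\mathcal N_0$ is carried by $\{Z<\infty\}$. For $z>0$, $\mathcal N_z$ is carried by $\{w>0\}$.*

Proof sketch. We approximate the prior by finitely supported populations whose canonical moments are independent, apart from a factor $\exp\operatorname{tr}g(J)$ with $J$ tridiagonal. Cutting $J$ at site b changes the trace by a bounded amount. Appendix B gives the details.

**Proposition 3 (The balanced prior).** *Under $\Pi_*$, the canonical moments are iid uniform on $(0,1)$. For each $t>0$, the variable*

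$$\int\frac{t+1}{1+tp}\,dF(p)$$

*has the law of $(t+1)^V$, with $V$ uniform on $(0,1)$.*

So $\Pi_*$ is the unique prior under which each pass@$(j+1)$ is uniform on the interval that pass@1 through pass@$j$ allow. This is a boundary case of a family found by Nakano et al. (2026), as Section 4 explains.

## 3 Endpoint Collapse

Call the sequence of truths *flat* if $\omega_{b-j}(F_b)\to1/2$ for every fixed $j\ge0$. Call it *regular* if

$$\sup_{j\ge b/2}|\omega_j(F_b)-1/2|=O(1/b).$$

A fixed population is flat whenever its absolutely continuous part has an almost everywhere positive density. It may also have atoms, including one at $p=0$. This is the theorem of Rakhmanov (1983), because the numbers $2\omega_j-1$ are the Verblunsky coefficients of the corresponding measure on the circle.

Every fixed Beta population is regular. Indeed, for $x\sim\mathrm{Beta}(u,v)$,

$$\omega_{2j-1}=\frac{u+j-1}{u+v+2j-2},\qquad \omega_{2j}=\frac{j}{u+v+2j-1}.$$

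**Theorem 1 (Posterior trichotomy).** *Let $b\to\infty$ and $k/b\to\infty$, with flat truths. For any choice of limit posteriors, the following limits hold in posterior probability.*

*(a) Under $\Pi_0$, $\Lambda\to0$.*

*(b) Under $\Pi_z$ with $z>0$, $\Lambda\to1$.*

*(c) Under $\Pi_*$, $\min(\Lambda,1-\Lambda)\to0$. If the truths are regular and $k\le b^{\gamma+o(1)}$ for some $\gamma\ge2$, each endpoint receives asymptotic mass at least $1/\gamma$. In particular, for $\gamma=2$, $\Lambda$ converges in law to* Bernoulli$(1/2)$.

Proof sketch. Near site b, a flat head resembles simple random walk, whose excursions are finite but have infinite mean. By Proposition 2, an excursion into the tail is infinite with positive probability in case (a), and has finite mean in case (b). In case (c), Proposition 3 shows that one side dominates by a random power of the elapsed time. Appendix C contains the proof.

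**Corollary 1 (Credible intervals).** *Suppose the truths are regular, $k/b\to\infty$ and $k=O(b^2)$. Fix a credible level in $(0,1)$. For all large b, the true position lies in $[c,1-c]$ for some $c>0$ independent of b. As $M\to\infty$, the equal-tailed credible interval for $\theta_k$ behaves as follows.*

- *Under $\Pi_z$, for any $z\ge0$, its coverage tends to zero. Its length is eventually $O(\sqrt{b/k})\,(U_k-L_k)$.*
- *Under $\Pi_*$, its coverage tends to one. Its endpoints are eventually within $o(U_k-L_k)$ of $L_k$ and $U_k$.*

*Here $O$ and $o$ refer to $b\to\infty$.*

The longer interval is not wasteful. Any confidence set with uniform coverage $1-\alpha$ has diameter at least $U_k-L_k$ with probability at least $1-2\alpha$ (Dewasurendra, 2026, Theorem 2).

**An example with error of order one.** Take $\omega_1=1-1/b$ and $\omega_j=1/2$ for $j\ge2$. This regular population has pass@1 equal to $1/b$. At $k=8b^2$, its identified width is at least $1/4-o(1)$ (Appendix C.3). Under $\Pi_0$, the credible interval shrinks to a point that exceeds the truth by an amount bounded away from zero. Under every $\Pi_z$ with $z>0$, it errs in the opposite direction.

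## 4 Related Work and Limitations

**Pass@k extrapolation.** Dewasurendra (2026) gives the worst-case identified width and honest confidence intervals. Singh and Singh (2026) compute the endpoints through principal representations, which we also use. Zhang et al. (2026) determine when the minimax risk vanishes with finitely many tasks. These results describe the ambiguity, whereas Theorem 1 describes how a nonparametric posterior resolves it.

**Bayesian partial identification.** It is well known that data do not update the prior conditional on the identified parameter (Poirier, 1998). Moon and Schorfheide (2012) show that credible sets typically end up strictly inside the identified set. Giacomini and Kitagawa (2021) recover the whole set by using a class of priors. We determine the limit of the conditional prior as the number of identified moments grows. For $\Pi_z$ it occupies a vanishing fraction of the set, at the boundary. For $\Pi_*$, a single prior recovers the whole set.

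**Canonical moments and random matrices.** Representation (2) goes back to Karlin and McGregor (1959). Our three cases parallel the classification of walks in random environments (Solomon, 1975), and $\Pi_*$ gives a walk of the type studied by Sinai (1982). Killip and Nenciu (2004) found the finite ensembles with independent canonical moments. Tilting a high-temperature tridiagonal model by a trace is an idea from work on the Toda lattice (Spohn, 2020).

The closest structural result is Theorem 4.4 of Nakano et al. (2026). They show that certain independent Beta canonical moments generate Dirichlet processes with associated Jacobi base measures. Proposition 3 lies at the edge of their parameter range and uses the same limit. Proposition 2 deals with base measures for which that independence is unavailable. The logit-Cauchy law appears in Diaconis and Kemperman (1996) as the base measure whose Dirichlet mean is uniform.

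**Limitations.** Proposition 2 holds at every sample size, but Theorem 1 takes $M\to\infty$ first. We do not bound the number of tasks needed to observe the collapse. Constants depend on the prior, and the rate $\sqrt{b/k}$ is not claimed to be sharp. Coverage under $\Pi_*$ is proved for regular truths, not uniformly over populations. That posterior is bimodal, so coverage depends on reporting the interval between its modes.

## 5 Conclusion

A Dirichlet process with a Beta base measure asymptotically reports the best case for pass@k. An atom at zero makes it report the worst case. In both cases the credible interval is far shorter than the identified interval. The logit-Cauchy prior $\Pi_*$ keeps both extremes in play, and for regular populations its credible intervals display the ambiguity that the counts leave.

## A Random-Walk Proofs

Write the passage time from $b+1$ to $b$ as $2\tau+1$, where $0\le\tau\le\infty$. Write the passage time from $b$ to $b+1$ as $2\sigma-1$, where $1\le\sigma<\infty$. For $0\le s<1$, put

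$$\varphi(s)=\mathbb E s^\tau,\qquad \psi(s)=\mathbb E s^\sigma.$$

The tail determines $\varphi$, and the head determines $\psi$.

Start the walk at $b+1$. Let $v_t$ be the probability that step $2t+1$ goes from $b+1$ to $b$. Let $u_t$ be the probability that step $2t$ goes from $b$ to $b+1$, with $u_0=1$. Hats denote generating functions. The strong Markov property gives

$$\hat v=\frac{\varphi}{1-\varphi\psi},\qquad \ell_t=\sum_{i\le t}v_{t-i}\Pr(\sigma>i),\qquad 1-\ell_t=\sum_{i\le t}u_{t-i}\Pr(\tau>i). \tag{4}$$

### A.1 Exact position

*Proof of Proposition 1.* Extend the head by $\omega_{b+1}=0$ to obtain $F^+$, and by $\omega_{b+1}=1$ to obtain $F^-$. Set

$$G_k=m_k(F)-m_k(F^+),\qquad W_k=m_k(F^-)-m_k(F^+).$$

By (2), $G_k$ is the probability that the walk from 0 visits $b+1$ and is back at 0 at time $2k$. Such a path first reaches $b+1$, then passes to $b$, then makes some number of round trips to $b+1$. It finishes without another visit to $b+1$. Hence, for a series $A$ depending only on the head,

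$$\hat G=\frac{A\varphi}{1-\varphi\psi},\qquad \hat W=\frac{A}{1-\psi}.$$

Together with (4), this gives

$$\hat G=(1-s)\,\hat W\,\hat\ell. \tag{5}$$

The laws $F^\pm$ are the two principal representations of the first b moments. Between them they have atoms at $x=0$, at $x=1$, and at b interior points $y_1,\dots,y_b$ (Dette and Studden, 1997). Thus $\hat W=\int(1-sx)^{-1}d(F^--F^+)$ has denominator $(1-s)\prod_i(1-y_is)$ and a numerator of degree at most $b+1$. It vanishes to order $b+1$ at zero, so

$$\hat W(s)=\frac{W_{b+1}s^{b+1}}{(1-s)\prod_i(1-y_is)},\qquad W_{b+1}=\prod_{j=1}^b\omega_j\bar\omega_j>0.$$

Therefore $W_k$ is nondecreasing. It is also log-concave, being a convolution of geometric sequences.

Define $T$ by $\Pr(T\ge j)=W_{k-j}/W_k$. Equation (5) now reads $G_k/W_k=\mathbb E\ell_T$. This lies in $[0,1]$ for every tail. Hence $U_k=\theta_k(F^+)$, $L_k=\theta_k(F^-)$ and $\Lambda=G_k/W_k$.

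Finally, $W_k=W_{b+1}h_{k-b-1}(1,y_1,\dots,y_b)$, where $h_n$ is the complete homogeneous symmetric polynomial. All $b+1$ arguments lie in $[0,1]$, so Euler's identity gives

$$(n+1)h_{n+1}\le\sum_i\partial_ih_{n+1}=(n+b+1)h_n.$$

Thus $W_k/\binom{k-1}{b}$ is nonincreasing. For $j\le k-1$ we obtain

$$\Pr(T\ge j)\ge\binom{k-j-1}{b}\Big/\binom{k-1}{b}\ge1-\frac{jb}{k-1}.$$

The last step is a union bound for a random b-subset meeting j given points. For larger j, (3) is trivial. □

### A.2 Comparing the head and the tail

For $t\ge0$, put $s=t/(t+1)$ and define

$$B_t=1-\psi(s),\qquad Y_t=\frac1{1-s\varphi(s)}=\int\frac{t+1}{1+tp}\,dF^{(b)}(p).$$

The last equality is (2) for $F^{(b)}$, whose walk has return time $2(\tau+1)$. The integral formula and the identity $(t+1)B_t=\sum_is^i\Pr(\sigma>i)$ show that

$$Y_t\text{ and }(t+1)B_t\text{ are nondecreasing};\qquad Y_t/(t+1)\text{ and }B_t\text{ are nonincreasing}. \tag{6}$$

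**Lemma 1.** *For every integer $t\ge0$ and every population with infinite support,*

$$\ell_t\le30\,Y_tB_t,\qquad 1-\ell_t\le\frac{30}{\omega_{b+1}Y_tB_t}.$$

*Proof.* Let $f,g$ be nonnegative nonincreasing sequences. Split their convolution at $t/2$, and use $f_{\lceil t/2\rceil}\le\frac2{t+1}\sum_{i\le t}f_i$ and the same bound for $g$. Since $s^t\ge1/e$,

$$(f*g)_t\le\frac4{t+1}\sum_{i\le t}f_i\sum_{i\le t}g_i\le30(1-s)\hat f(s)\hat g(s).$$

Even-time return probabilities of a reversible chain are nonincreasing. Hence $v_t=\omega_{b+1}\Pr_{b+1}(X_{2t}=b+1)$ is nonincreasing. Also $u_t\le v_t/\omega_{b+1}$. Applying the convolution bound to (4) gives

$$\ell_t\le30\,\frac{1-\psi}{1-\varphi\psi},\qquad 1-\ell_t\le\frac{30}{\omega_{b+1}}\,\frac{1-\varphi}{1-\varphi\psi}.$$

In the first bound, $\psi\le s$ gives $1-\varphi\psi\ge1/Y_t$. In the second, $1-\varphi\le1/Y_t$ and $1-\varphi\psi\ge B_t$. □

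**Lemma 2.** *For flat truths, $B_t\to(t+1)^{-1/2}$ for each fixed t. For regular truths, $B_t\asymp(t+1)^{-1/2}$ uniformly over $t+1\le b^2$.*

*Proof.* Each probability $\Pr(\sigma=j)$ is a polynomial in the last j entries of the head. In the flat case it converges to its value for simple random walk, for which $\psi(s)=1-\sqrt{1-s}$.

In the regular case, let $\psi_j$ be the analogue of $\psi$ for passage from $j$ to $j+1$. Conditioning on the first step gives $\psi_j=\bar\omega_js+\omega_j\psi_{j-1}\psi_j$. Put $\epsilon=1-s$, $\rho_j=\omega_j/\bar\omega_j$ and $\beta_j=1-\psi_j\in[\epsilon,1]$. Then

$$\beta_j=\frac{\epsilon+\rho_j\beta_{j-1}}{1+\rho_j\beta_{j-1}}\le\epsilon+f_j(\beta_{j-1}),\qquad f_j(u)=\frac{\rho_ju}{1+\rho_ju}. \tag{7}$$

By regularity, all products of consecutive $\rho_j$ with $b/2<j\le b$ lie in a fixed interval $[1/K,K]$. Each $f_j$ is increasing and $\rho_j$-Lipschitz, and $1/f_j(u)=1+1/(\rho_ju)$. Iterating over the last $n=\lceil\epsilon^{-1/2}/2\rceil$ sites gives

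$$B_t=\beta_b\le Kn\epsilon+f_b\circ\dots\circ f_{b-n+1}(1)\le Kn\epsilon+K/n=O(\sqrt\epsilon).$$

The numbers $\epsilon/\beta_j$ also lie in $[\epsilon,1]$, and they satisfy the equality in (7) with $1/\rho_j$ in place of $\rho_j$. The same argument gives $\epsilon/B_t=O(\sqrt\epsilon)$. □

## B Prior Proofs

Here we use the coordinate $x=1-p$, also for $H$. Put $\zeta_j=\bar\omega_{j-1}\omega_j$.

### B.1 Two finite ensembles

Let $F$ have atoms $x_1,\dots,x_n\in(0,1)$ with weights $w_1,\dots,w_n$. Write $\Delta=\prod_{i<j}|x_i-x_j|$. For $\lambda>0$, *ensemble I* has density proportional to

$$\Delta^{2\lambda}\prod_{i=1}^nw_i^{\lambda-1}x_i^{a'-1}(1-x_i)^{a-1}. \tag{8}$$

*Ensemble II* has a further atom of weight $w_0$ at $x=1$. Its density is proportional to (8) times $w_0^{a-1}\prod_i(1-x_i)^\lambda$. In both ensembles the weights sum to one.

**Lemma 3.** *In each ensemble the canonical moments are independent. With $\lambda_j=(n-j)\lambda$, they have the following laws before the terminal entry.*

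| | $\omega_{2j-1}$ | $\omega_{2j}$ | Terminal entry |
|---|---|---|---|
| I | Beta$(\lambda_j+a',\ \lambda_j+a)$ | Beta$(\lambda_j,\ \lambda_{j+1}+a+a')$ | $\omega_{2n}=0$ |
| II | Beta$(\lambda_j+a+a',\ \lambda_{j-1})$ | Beta$(\lambda_j+a,\ \lambda_j+a')$ | $\omega_{2n+1}=1$ |

*Proof.* Row I is the Jacobi model of Killip and Nenciu (2004, Theorem 2 and Proposition 5.3), rescaled to $[0,1]$.

For row II, let $\mathcal H=\Delta^2\prod_{i=1}^nw_i(1-x_i)$. This is the $n\times n$ Hankel determinant of $(1-x)\,dF$. The $(n+1)\times(n+1)$ Hankel determinant of $F$ is $\mathcal H\,w_0\prod_i(1-x_i)$. The standard formulas for these determinants and for the product of the support points (Dette and Studden, 1997) are

$$\mathcal H=\prod_{j=1}^n\bar\omega_{2j-1}^{\,n-j+1}(\omega_{2j-1}\omega_{2j}\bar\omega_{2j})^{n-j},$$

$$\mathcal H\,w_0\prod_i(1-x_i)=\prod_{j=1}^n(\zeta_{2j-1}\zeta_{2j})^{n-j+1},\qquad \prod_ix_i=\prod_{j=1}^n\omega_{2j-1}\bar\omega_{2j}.$$

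Dividing gives $w_0\prod_i(1-x_i)=\prod_{j=1}^{2n}\omega_j$.

The map from locations and weights to $(m_1,\dots,m_{2n})$ has the confluent Vandermonde Jacobian $\Delta^4\prod_iw_i(1-x_i)^2=\mathcal H^2/\prod_iw_i$. The map from canonical moments to moments is triangular, with Jacobian $\prod_{j=1}^{2n}(\omega_j\bar\omega_j)^{2n-j}$. For ordered locations, therefore,

$$\prod_{i=1}^n\frac{dx_i\,dw_i}{w_i}=\prod_{j=1}^n\frac{\omega_{2j-1}}{\bar\omega_{2j-1}}\;d\omega_1\cdots d\omega_{2n}.$$

Ensemble II is this measure times $\mathcal H^\lambda\,[w_0\prod_i(1-x_i)]^{a-1}(\prod_ix_i)^{a'-1}$. Collecting exponents gives row II. □

### B.2 Approximating the prior

Define

$$P(x)=\int\log|x-y|\,dH(y),\qquad \Phi(x)=\chi(1-x)-2\kappa P(x).$$

The density of $H$ lies in $L^q$ for some $q>1$. The distributional derivative of $P$ is a multiple of its Hilbert transform, which lies in $L^q$ by the M. Riesz theorem. So $P$ is absolutely continuous on $[0,1]$, and $\Phi$ has bounded variation.

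The *tilted* ensembles are obtained by multiplying the densities by $\exp\sum_{i=1}^n\Phi(x_i)$ and normalizing.

**Lemma 4.** *If $n\to\infty$ and $n\lambda\to\kappa$, tilted ensemble I converges weakly to $\Pi_0$, and tilted ensemble II converges weakly to $\Pi_a$.*

*Proof.* Relative to $H^{\otimes n}$, the locations have density proportional to $e^{\mathcal G}$, where

$$\mathcal G=\lambda\sum_{i\ne j}\log|x_i-x_j|-2\kappa\sum_iP(x_i).$$

Ensemble II adds the nonpositive term $\lambda\sum_i\log(1-x_i)$. Put $I=\int P\,dH$. In both cases $\mathcal G$ has mean $-n\kappa I+o(n)$ under $H^{\otimes n}$. By Jensen's inequality, the normalizing constant is at least $e^{-n\kappa I+o(n)}$.

Let $H_n$ be the empirical law of the locations. The kernel

$$K_\epsilon(u)=\tfrac12\log(u^2+\epsilon^2)=\log\epsilon+\int_0^\infty(1-\cos ut)\,e^{-\epsilon t}\,\frac{dt}t$$

dominates $\log|u|$. The integral formula shows that its quadratic form at $H_n-H$ is nonpositive. With $P_\epsilon=K_\epsilon*H$, this gives

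$$\sum_{i\ne j}\log|x_i-x_j|\le n^2\Big(2\int P_\epsilon\,dH_n-\int P_\epsilon\,dH\Big)-n\log\epsilon.$$

By Dini's theorem, $P_\epsilon\to P$ uniformly. Hence $\sup\mathcal G\le-n\kappa I+o(n)$, and the normalized density is at most $e^{o(n)}$.

Under $H^{\otimes n}$, any fixed deviation of a moment of $H_n$ has exponentially small probability. Thus $H_n\to H$ in probability in the tilted ensembles. Given the locations, $F$ is a Dirichlet process with parameter $n\lambda H_n$, plus mass $a$ at $x=1$ in ensemble II. The Dirichlet process is weakly continuous in its nonzero parameter measure (Sethuraman and Tiwari, 1982), which completes the proof. □

### B.3 Uniform control of the tail

*Proof of Proposition 2.* The likelihood depends only on the head. It therefore suffices to bound the prior law of the tail given the head.

**The cases $z=0$ and $z=a$.** Let $J$ be the symmetric tridiagonal matrix with zero diagonal and entries $J_{j-1,j}=\sqrt{\zeta_j}$. Its sites are $0,\dots,2n-1$ in ensemble I and $0,\dots,2n+1$ in ensemble II. By (2), $(J^{2l})_{00}=m_l$ for all $l$. So its eigenvalues are $\pm\sqrt{x_i}$, together with $\pm1$ in ensemble II. Up to a constant, the tilt is $\exp\operatorname{tr}g(J)$, where $g(u)=\Phi(u^2)/2$.

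Deleting row and column b leaves blocks $J_{<b}$ and $J_{>b}$. The first depends only on the head, and the second only on the tail. Their combined eigenvalues interlace those of $J$. Therefore

$$|\operatorname{tr}g(J)-\operatorname{tr}g(J_{<b})-\operatorname{tr}g(J_{>b})|\le D,$$

where $D$ is $\sup|g|$ plus the total variation of $g$ on $[-1,1]$. This includes $b=0$.

Let $R_{n,b}$ be the product of the Beta laws at sites beyond b, tilted by $\exp\operatorname{tr}g(J_{>b})$ and normalized. The conditional law of the tail given any head is within factors $e^{\pm2D}$ of $R_{n,b}$. So is its unconditional law.

Lemma 3 shows that $R_{n,b+2}=R_{n-1,b}$ at fixed $\lambda$. Let $r\in\{0,1\}$ be the parity of b. The conditional law of $F^{(b)}$ is thus within factors $C^{\pm1}$, where $C=e^{4D}$, of the law of $F^{(r)}$ in the tilted ensemble of size $n-\lfloor b/2\rfloor$.

Take $\lambda=\kappa/n$ and let $n\to\infty$. Lemma 4 applies to both ensemble sizes. Each canonical moment is continuous at populations with infinite support, and inequalities between measures survive weak limits. Applying this to the joint law of head and tail gives, under $\Pi_0$ and under $\Pi_a$,

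$$C^{-1}\operatorname{Law}(F^{(r)})\le\operatorname{Law}(F^{(b)}\mid\omega_1,\dots,\omega_b)\le C\operatorname{Law}(F^{(r)}). \tag{9}$$

A Dirichlet process integrates $f\ge0$ almost surely if its base measure integrates $\log(1+f)$ (Feigin and Tweedie, 1989). Hence $Z(F)<\infty$ almost surely under $\Pi_0$. Transience is unchanged by removing one site, so $Z(F^{(1)})<\infty$ as well. We may take $\mathcal N_0=C[\operatorname{Law}(F)+\operatorname{Law}(F^{(1)})]$.

**General $z>0$.** Under $\Pi_z$, the weight $w(F)$ is $\mathrm{Beta}(z,\kappa)$ and is independent of the normalized remainder. So $d\Pi_z/d\Pi_a$ is proportional to $w(F)^{z-a}$.

Let $c_j=\prod_{i=1}^j\bar\omega_i/\omega_i$ be the conductance of the edge $(j,j+1)$. Since $w(F)$ is the limit of the return probability (2),

$$\frac1{w(F)}=\sum_{j\ge0}c_j=\sum_{j<b}c_j+\frac{c_b}{w(F^{(b)})}. \tag{10}$$

Write $w'=w(F^{(b)})$ and $\Sigma=\sum_{j\le b}c_j$. Then $w'\le\Sigma\,w(F)\le1$, and $\Sigma$ depends only on the head. Given the head, passing from $\Pi_a$ to $\Pi_z$ tilts the tail by $(\Sigma\,w(F))^{z-a}$. This factor lies between $(w')^{(z-a)_+}$ and $(w')^{-q}$, where $q=(a-z)_+<a$.

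By (9), the normalizing constant is bounded below uniformly in b and in the head. The conditional law of the tail is therefore at most a constant times the $\Pi_a$-law of $F^{(r)}$, weighted by $w^{-q}$.

It remains to check that these two weighted measures are finite. For $r=0$ this holds because $w(F)\sim\mathrm{Beta}(a,\kappa)$. For $r=1$, equation (10) gives $1/w(F)\ge c_1/w(F^{(1)})$, so $w(F^{(1)})>0$. The lower bound in (9) at $b=1$ then gives

$$\infty>\mathbb E\,w(F)^{-q}\ge C^{-1}\,\mathbb E\,c_1^q\;\mathbb E\,w(F^{(1)})^{-q}.$$

A constant multiple of their sum serves as $\mathcal N_z$. □

### B.4 The balanced prior

*Proof of Proposition 3.* Use the untilted ensemble I with $\lambda=a=a'=1/n$. By Lemma 3, its canonical moments converge to iid uniform variables. Given the locations, $F\sim\mathrm{DP}(H_n)$.

We have $\int x^l\,dH_n=\operatorname{tr}J^{2l}/(2n)$. Changing one canonical moment changes this by $O_l(1/n)$, so the Efron–Stein inequality bounds its variance by $O_l(1/n)$. Along a subsequence, $H_n$ therefore converges in probability to a deterministic law $H_\infty$. It follows that the population with iid uniform canonical moments has law $\mathrm{DP}(H_\infty)$.

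For concentration one, the identity of Cifarelli and Regazzini (1990) states that

$$\mathbb E\Big(\xi-\int f\,dF\Big)^{-1}=\exp\Big(-\int\log(\xi-f)\,dH_\infty\Big) \tag{11}$$

for bounded real $f$, when $\xi>\sup f$ or $\operatorname{Im}\xi>0$.

Take $f(x)=x$. Since $m_1=\omega_1$ is uniform, the left side is $\mathcal C(\xi)=\log\frac{\xi}{\xi-1}$. As $\xi$ approaches $x\in(0,1)$ from above, it tends to $\log\frac x{1-x}-i\pi$. Comparing arguments in (11) gives, at continuity points,

$$\cot\big(\pi H_\infty(x,1]\big)=\frac1\pi\log\frac x{1-x}.$$

Thus the log-odds are Cauchy with scale $\pi$. This law is invariant under $x\mapsto1-x$, so $H_\infty=H_*$.

Now take $f(x)=1/(1-sx)$ with $s=t/(t+1)$. Then

$$\xi-f(x)=\xi\,\frac{(\xi-1)/(s\xi)-x}{1/s-x}.$$

For large $\xi$, the right side of (11) therefore equals

$$\frac{\mathcal C((\xi-1)/(s\xi))}{\xi\,\mathcal C(1/s)}=\frac{1}{\xi\log(t+1)}\log\frac{(t+1)(\xi-1)}{\xi-t-1}=\frac1{\log(t+1)}\int_1^{t+1}\frac{dy}{y(\xi-y)}.$$

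This is the Stieltjes transform of $(t+1)^V$. □

## C Posterior Limits

### C.1 The trichotomy

*Proof of Theorem 1.* Under a limit posterior the head is fixed, so $B_t$ and the law of $T$ are deterministic. The bound in Proposition 2 passes to weak limits.

(a) The variables $Z'=Z(F^{(b)})$ are tight, and $Y_t\le Z'$. For fixed j, Proposition 1, Lemma 1 and (6) give

$$\Lambda\le\frac{jb}{k-1}+30Z'B_j.$$

The first term vanishes, and $B_j\to(j+1)^{-1/2}$ by Lemma 2. Let $j\to\infty$.

(b) Put $w'=w(F^{(b)})$. The variables $1/w'$ are tight. We have $Y_t\ge(t+1)w'$ and $\omega_{b+1}=m_1(F^{(b)})\ge w'$. Hence

$$1-\Lambda\le\frac{jb}{k-1}+\frac{30}{(w')^2(j+1)B_j}.$$

Since $(j+1)B_j\to\sqrt{j+1}$, the claim follows in the same way.

(c) By Proposition 3, the tail is independent of the head. So $F^{(b)}$ has law $\Pi_*$ under every posterior.

Let $t_*$ be the largest j with $\Pr(T\ge j)\ge1/2$. Then $t_*<k$, and $t_*\to\infty$ by (3). Log-concavity gives

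$$\Pr(T\ge j)\ge2^{-j/t_*}\quad(j\le t_*),\qquad \Pr(T\ge j)\le2^{-j/(t_*+1)}\quad(j>t_*).$$

Thus $(T+1)/(t_*+1)$ is tight in $(0,\infty)$.

Write $B_{t_*}=(t_*+1)^{-\eta}$, where $\eta\in[0,1]$ is deterministic. By Proposition 3,

$$Y_{t_*}B_{t_*}=(t_*+1)^{V-\eta}$$

with $V$ uniform. By (6), $Y_tB_t$ is within a factor $K$ of this value whenever $t+1$ is within a factor $K$ of $t_*+1$. Also $1/\omega_{b+1}$ is tight.

For each $\delta>0$, Lemma 1 now gives $\Lambda\to0$ on $\{V<\eta-\delta\}$ and $\Lambda\to1$ on $\{V>\eta+\delta\}$, in probability. The remaining event has probability at most $2\delta$. Therefore

$$\Lambda-\mathbf 1\{V>\eta\}\to0$$

in probability.

Suppose the truths are regular. If $t_*+1\le b^2$, Lemma 2 gives $\eta=1/2+o(1)$. Otherwise, Lemma 2 and (6) give $b/(t_*+1)\lesssim B_{t_*}\lesssim1/b$. Since $t_*+1\le b^{\gamma+o(1)}$, both cases yield

$$1/\gamma-o(1)\le\eta\le1-1/\gamma+o(1).\qquad\square$$

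### C.2 Coverage

*Proof of Corollary 1.* We first locate the truth. Fix $t\le k$ and run the walk from $b+1$ for $n=2t+1$ steps. Let $E_-$ be the event that it stays above $b/2$ and ends at or below b. Let $E_+$ be the event that it stays above $b/2$ and ends above b.

For simple random walk, both probabilities are bounded below, uniformly in $t\le k$ and large b. Along a subsequence with $n/b^2\to0$, they tend to $1/2$ by symmetry and Kolmogorov's inequality. If $n/b^2$ has a positive limit, they have positive limits by Donsker's theorem.

While the true walk stays above $b/2$, the one-step likelihood ratio of simple random walk has conditional second moment $1/(4\omega_j\bar\omega_j)=1+O(b^{-2})$. Stop this ratio when the walk leaves that region. Cauchy–Schwarz gives

$$\Pr\nolimits_{\rm simple}(E_\pm)^2\le\big(1+O(b^{-2})\big)^n\,\Pr\nolimits_{\rm true}(E_\pm).$$

Since $n=O(b^2)$, the true $\ell_t$ lies in $[c,1-c]$ for all $t\le k$. By Proposition 1, so does the true position.

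Next, Lemma 2 and (6) give $B_t\asymp(t+1)^{-1/2}$ for all $t\le k$. By (3), $T+1$ stochastically dominates a uniform variable on $(0,(k-1)/b)$. Hence $\mathbb E(T+1)^{-1/2}\le2\sqrt{b/(k-1)}$. Lemma 1 now gives

$$\Lambda\lesssim Z'\sqrt{b/k}\quad(z=0),\qquad 1-\Lambda\lesssim(w')^{-2}\sqrt{b/k}\quad(z>0).$$

By tightness, under any limit posterior for $\Pi_z$, both credible quantiles of $\Lambda$ lie within $O(\sqrt{b/k})$ of the same endpoint. Under $\Pi_*$, Theorem 1(c) sends the lower quantile to 0 and the upper quantile to 1.

For fixed b and k, the variable (1) is a continuous function of $(\omega_j)$. By compactness, every limit point of its posterior quantiles as $M\to\infty$ is a quantile under some limit posterior. For large b, the credible interval therefore eventually excludes the truth under $\Pi_z$, and eventually contains it under $\Pi_*$, almost surely. The statements about length and endpoints follow in the same way. □

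### C.3 The example

The conductances are $c_0=1$ and $c_1=\dots=c_b=1/(b-1)$. By (10), applied to the reflected walk,

$$m_k(F^-)\ge w(F^-)=\frac{b-1}{2b-1}.$$

The commute time between 0 and $b+1$ is $2\sum_{j\le b}c_j\sum_{j\le b}c_j^{-1}=(4+o(1))b^2$. The moment $m_k(F^+)$ is at most the probability of not reaching $b+1$ in $2k$ steps. At $k=8b^2$, Markov's inequality bounds this by $1/4+o(1)$. Hence $U_k-L_k\ge1/4-o(1)$.
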